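\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{A note on the tightness of the entropy bound\\ for $n/2$-wise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhangale and Potukuchi showed that $n$ unbiased bits which are $\lfloor n/2\rfloor$-wise independent have joint entropy at least $n-\log(n+1)$. This is attained when $n+1$ is a power of $2$. For linear sample spaces, the Griesmer bound raises it by $\log\log n-O(1)$ for almost all $n$.

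We show that no such improvement holds for general distributions. For every large $n$, we construct $\lfloor n/2\rfloor$-wise independent bits with entropy $n-\log n+O((\log\log\log n)^2)$. A similar result holds for $k$-wise independence with $n/2\le k<n$.

When $n+1=3^\ell2^m$, with $\ell$ fixed and $m\to\infty$, we show that the bound is tight up to $o(1)$, although for $\ell\geq1$ it is never attained.
\end{abstract}

\section{Introduction}

This note asks how small the Shannon entropy $\Ent(X)$ of a $k$-wise independent string $X=(X_1,\ldots,X_n)$ can be when $k\ge\lfloor n/2\rfloor$. Throughout, the $X_i$ are bits, \emph{$k$-wise independent} means that any $k$ of them are jointly uniform, and logarithms are binary. Since $\Ent(X)\le\log|\supp X|$, a distribution with small support also has small entropy.

The entropy of such strings was studied by Babai~\cite{Bab} and by Gavinsky and Pudl\'ak~\cite{GP}. Bhangale and Potukuchi~\cite{BP}, adapting an argument of Navon and Samorodnitsky~\cite{NS}, proved that $\Ent(X)\ge n-\log(n+1)$ for $k=\lfloor n/2\rfloor$. For any $k$ with $\lfloor n/2\rfloor\le k<n$, their proof gives
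\begin{equation}\label{eq:bound}
\Ent(X)\ge n-\log\rho,\qquad\text{where }\rho=\frac{2k+2}{2k+2-n}.
\end{equation}
The corresponding bound $2^n/\rho$ on the size of an orthogonal array is due to Friedman~\cite{Fri}. For $k=\lfloor n/2\rfloor$, we have $\rho=n+1$ if $n$ is odd and $\rho=n/2+1$ if $n$ is even.

Equality in~\eqref{eq:bound} forces $X$ to be uniform on exactly $2^n/\rho$ points. So the value $n-\log(n+1)$ is attained only when $n+1$ is a power of $2$, where the Hamming code attains it. Fon-Der-Flaass~\cite{FDF} found nonlinear examples with equality for some special parameters with $k>n/2$, such as $(n,k)=(13,7)$; see also~\cite{Kro}. For arbitrary $n$ and $k=\lfloor n/2\rfloor$, the best construction we know of in the literature takes $X$ uniform on the dual of a linear code of Solomon--Stiffler type~\cite{SS}. It has entropy at most $n-\log n+\log\log n+O(1)$. By the Griesmer bound~\cite{Gri}, this is optimal among uniform distributions on subspaces for almost all $n$ (Fact~\ref{fact:griesmer}). This left room for improving the bound of~\cite{BP} by $\log\log n$ at a typical length. Our first result rules that out.

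\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\lfloor n/2\rfloor\le k<n$, let $\rho$ be as in~\eqref{eq:bound}, and suppose that $\rho\ge16$. Then some $k$-wise independent $X\in\{0,1\}^n$ satisfies
\[
\Ent(X)\le\log|\supp X|\le n-\log\rho+C(\log\log\log\rho)^2 .
\]
In particular, the least entropy of $n$ bits that are $\lfloor n/2\rfloor$-wise independent is $n-\log n+O((\log\log\log n)^2)$ as $n\to\infty$.
\end{theorem}

A uniform distribution on a subspace has integer entropy, so it can come within $o(1)$ of $n-\log(n+1)$ only when $n+1$ is close to a power of $2$. Our second result shows that general distributions have no such restriction.

\begin{theorem}\label{thm:three}
For every integer $\ell\ge0$ and every $\varepsilon>0$ there is an $m_0$ such that, for all $m\ge m_0$ and $n=3^\ell2^m-1$, some $\lfloor n/2\rfloor$-wise independent $X\in\{0,1\}^n$ satisfies
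\[
|\supp X|\le(1+\varepsilon)\frac{2^n}{n+1}.
\]
Consequently, there are lengths $n_1<n_2<\cdots$ with $n_{i+1}/n_i\to1$ along which the least entropy of $\lfloor n/2\rfloor$-wise independent bits is $n-\log(n+1)+o(1)$.
\end{theorem}

Our distributions are in general not uniform on their supports, and our $m_0$ grows like a tower of exponentials as $\varepsilon\to0$. We do not know whether the error in Theorem~\ref{thm:main} can be reduced to $O(1)$.

Theorem~\ref{thm:three} is proved in Section~\ref{sec:three}. We start from a fractional perfect code and let nearby codewords gamble for each other's weight until nearly all weights are $0$ or $1$. The way we enlarge the cube comes from the product constructions of perfect codes of Phelps~\cite{Phe} and Mollard~\cite{Mol}, and related steps appear in~\cite{FDF}. The theorem is an analogue of the result of Kabatyanskii and Panchenko~\cite{KP} that the cube has asymptotically perfect packings and coverings by unit balls. Their result does not supply what is needed here, since the low Fourier coefficients must vanish exactly.

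Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. We use the Solomon--Stiffler construction with \emph{fractional} column multiplicities. We then show that a random choice of coset, from a distribution of very small support, lets us round the multiplicities to integers.

\section{Preliminaries}

We identify $\{0,1\}^n$ with $\F_2^n$ and write $e_i$ for the unit vectors. For $S\subseteq[n]$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\widehat f(S)=\E_x[f(x)\chi_S(x)]$, where $x$ is uniform. The adjacency operator of the cube is $Af(x)=\sum_if(x+e_i)$, and $A\chi_S=(n-2|S|)\chi_S$.

The \emph{density} of $X$ is $f(x)=2^n\Pr(X=x)$. The string $X$ is $k$-wise independent if and only if $\widehat f(S)=0$ whenever $1\le|S|\le k$. For completeness, here is the argument of~\cite{BP} for~\eqref{eq:bound}. With $c=2k+2-n\ge1$,
\[
0\le\E[f\cdot Af]=\sum_S(n-2|S|)\widehat f(S)^2\le n-c\,(\E[f^2]-1).
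\]
So $\E[f^2]\le\rho$, and Jensen's inequality gives $\Ent(X)\ge n-\log\E[f^2]\ge n-\log\rho$.

The uniform distribution on a subspace of codimension $r$ has entropy $n-r$. It is $k$-wise independent exactly when the dual code, of dimension $r$, has distance greater than $k$. The following standard consequence of the Griesmer bound is needed only for comparison.

\begin{fact}\label{fact:griesmer}
For all $n$ outside a set of density zero, every binary linear code of length $n$ and distance greater than $n/2$ has dimension $r\le\log n-\log\log n+O(1)$.
\end{fact}

\begin{proof}
Let $d=\lfloor n/2\rfloor+1$. The Griesmer bound says that $n\ge\sum_{i=0}^{r-1}\lceil d/2^i\rceil$. For $i\geq1$, we have $\lceil d/2^i\rceil\ge d/2^i+1/2$ whenever the binary digit of $2^i$ in $n$ is zero. If this happens for $z$ of the indices $1\le i<r$, then
\[
2d>n\ge2d-2d/2^r+z/2,
\]
so $z2^r<4d$. We may assume that $r>\frac12\log n+1$. Then $z\ge\frac15\log n$ for almost all $n$, by the law of large numbers.
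\end{proof}

\section{Entropy of $n/2$-wise independent distributions where $n+1=3^\ell2^m$}
\label{sec:three}

We work in dimension $N=n+1$. A point of $\F_2^N$ is \emph{even} or \emph{odd} according to its Hamming weight, and $E_N$ is the set of even points.

\begin{definition}
A \emph{cover} of length $N$ is a function $w:\F_2^N\to\R_{\ge0}$, supported on $E_N$, such that $Aw(y)=1$ for every odd $y$. Its \emph{thickness} is $\tau(w)=N\cdot\Pr_{p\in E_N}(w(p)>0)$.
\end{definition}

\begin{fact}\label{fact:cover}
\begin{enumerate}[(a)]
\item If $N$ is even, a cover $w$ of length $N$ yields an $(N/2-1)$-wise independent string of $N-1$ bits with support size $\tau(w)2^{N-1}/N$.
\item If $w_1,w_2$ are covers of lengths $N_1,N_2$, then there is a cover of length $N_1N_2$ and thickness $\tau(w_1)\tau(w_2)$.
\end{enumerate}
\end{fact}

\begin{proof}
For (a), we have $Aw=(1-\chi_{[N]})/2$, so $\widehat w(S)=0$ for $1\le|S|<N/2$. Sample a point with probability proportional to $w$ and delete its last bit. This deletion is injective on $E_N$.

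For (b), let $r(x)$ and $r'(x)$ be the vectors of row parities and column parities of a matrix $x\in\F_2^{N_1\times N_2}$. Put $w(x)=w_1(r(x))w_2(r'(x))$. If $x$ is odd, then so are $r(x)$ and $r'(x)$. Hence $w(x)=0$ and
\[
Aw(x)=\sum_{i,j}w_1(r(x)+e_i)\,w_2(r'(x)+e_j)=1 .
\]
If $x$ is a uniform even matrix, then $(r(x),r'(x))$ is uniform on $E_{N_1}\times E_{N_2}$. This gives the thickness.
\end{proof}

Call $a:\F_2^N\to\{0,1,2,3\}$ a \emph{ternary cover} if $a/3$ is a cover. For $t=1,2,3$, let $\theta_t(a)=N\cdot\Pr_{p\in E_N}(a(p)=t)$. Averaging $Aa=3$ over the odd points gives $\theta_1+2\theta_2+3\theta_3=3$, and therefore
\begin{equation}\label{eq:thick}
\tau(a/3)=\theta_1+\theta_2+\theta_3\le1+\theta_1+\theta_2 .
\end{equation}
So our aim is to make $\theta_1+\theta_2$ small.

Call $p$ \emph{live} if $a(p)\in\{1,2\}$. For live $p$, let $\Gamma_p$ be the multigraph on $[N]$ with $a(p)\,a(p+e_i+e_j)$ parallel edges between distinct vertices $i$ and $j$. Since $Aa(p+e_i)=3$, every vertex of $\Gamma_p$ has degree $a(p)(3-a(p))=2$. We say that $a$ is \emph{locally bipartite} if $\Gamma_p$ is bipartite for every live $p$.

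We enlarge ternary covers as follows. Let $K$ be an $\F_2$-vector space of size $q$, and index $Nq$ coordinates by $[N]\times K$. For $x\in\F_2^{[N]\times K}$, define $p(x)\in\F_2^N$ and $s(x)\in K^N$ by
\[
p_i(x)=\sum_{u\in K}x_{i,u},\qquad s_i(x)=\sum_{u\in K}x_{i,u}\,u .
\]
The map $x\mapsto(p(x),s(x))$ is linear and onto, and $x$ has the same parity as $p(x)$. Flipping the coordinate $(i,u)$ adds $e_i$ to $p$ and adds $u$ to $s_i$. Given functions $F_p:K^N\to\{0,1,2,3\}$, with $F_p=0$ for odd $p$, put $a'(x)=F_{p(x)}(s(x))$.

A \emph{line in direction $i$} is a subset of $K^N$ obtained by varying $s_i$ and fixing the other entries. Let $\Lambda_iF(s)$ be the sum of $F$ over the line in direction $i$ through $s$. Then
\begin{equation}\label{eq:lift}
Aa'(x)=\sum_{i=1}^N\Lambda_iF_{p(x)+e_i}(s(x)),\qquad
\theta_t(a')=Nq\cdot\Pr_{p\in E_N,\;s\in K^N}(F_p(s)=t).
\end{equation}

\begin{lemma}\label{lem:bip}
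For every ternary cover $a$ of length $N$, there is a locally bipartite ternary cover $a'$, of length $N$ times a power of $2$, with the same $\theta_1,\theta_2,\theta_3$.
\end{lemma}

\begin{proof}
Let $K$ have a basis $(\beta_p)_{p\in E_N}$. For even $p$, put $F_p(s)=a(p)$ if $\sum_is_i=\beta_p$, and $F_p(s)=0$ otherwise. Then $\Lambda_iF_p\equiv a(p)$. By~\eqref{eq:lift}, $a'$ is a ternary cover with the same $\theta_t$.

Let $x$ be live for $a'$, and write $p=p(x)$. If distinct coordinates $(i,u)$ and $(j,v)$ are adjacent in $\Gamma_x$, then $u+v=\beta_p+\beta_{p+e_i+e_j}$. If $i=j$, this would give $u=v$, so $i\ne j$. Hence the coefficient of $\beta_p$ in $u+v$ is $1$. Colouring $(i,u)$ by the coefficient of $\beta_p$ in $u$ shows that $\Gamma_x$ is bipartite.
\end{proof}

\begin{lemma}\label{lem:bet}
For every locally bipartite ternary cover $a$ of length $N\ge3$, there is a ternary cover $a'$, of length $N$ times a power of $2$, with
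\[
\theta_1(a')+\theta_2(a')=\tfrac34\big(\theta_1(a)+\theta_2(a)\big).
\]
\end{lemma}

\begin{proof}
For every unordered pair of live points $p$ and $p'=p+e_i+e_j$ with $i\ne j$, create $a(p)a(p')$ \emph{bets}, each with \emph{players} $p,p'$ and \emph{directions} $i,j$. Let $B$ be the set of all bets, and let $B_p$ be the set of bets in which $p$ plays.

Any point of the support at distance $2$ from a live point is live, because the two have a common odd neighbour. So we can identify $B_p$ with the edge set of $\Gamma_p$. This multigraph is a union of even cycles, so its edges can be properly coloured with the colours $1,2$. Fix such a colouring for each live $p$, and let $b_\gamma(p,i)$ be the edge of colour $\gamma$ at the vertex $i$.

Take $K=\F_2^B$, and write $s_{l,b}$ for the $b$-th coordinate of $s_l$. For a bet $b$ with directions $i,j$, its \emph{outcome} is the bit
\[
h_b(s)=\sum_{l\notin\{i,j\}}s_{l,b}\in\F_2 .
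\]
One player of $b$, chosen arbitrarily, wins when $h_b=0$, and the other wins when $h_b=1$. Let $W_{p,b}(s)$ be the integer $1$ if $p$ wins $b$, and $0$ otherwise.

For live $p$ and $z=(z_1,z_2)\in\{0,1\}^2$, let $T_{p,z}$ be the set of $s\in K^N$ such that
\begin{enumerate}[(i)]
\item $W_{p,b}(s)=z_\gamma$ for every $b\in B_p$, where $\gamma$ is the colour of $b$ in $\Gamma_p$;
\item $\sum_l s_{l,b}=0$ for every $b\in B\setminus B_p$;
\item $\sum_l s_{l,\,b_\gamma(p,l)}=0$ for $\gamma=1,2$.
\end{enumerate}
By (i), the four sets $T_{p,z}$ are disjoint.

Fix a direction $i$. The two equations in (i) for $b_1(p,i)$ and $b_2(p,i)$ do not involve $s_i$. Each of the other equations involves exactly one coordinate of $s_i$, and each coordinate of $s_i$ occurs in exactly one of them. Indeed, $s_{i,b}$ occurs in (iii) if $b$ is an edge of $\Gamma_p$ at $i$, in (i) if $b$ is any other edge of $\Gamma_p$, and in (ii) if $b\notin B_p$. Thus the line in direction $i$ through $s$ contains exactly one point of $T_{p,z}$ if
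\[
\big(W_{p,b_1(p,i)}(s),\,W_{p,b_2(p,i)}(s)\big)=z,
\]
and contains none otherwise. As $N\ge3$, these two bits are uniform and independent when $s$ is uniform. So $T_{p,z}$ has density $1/(4q)$ in $K^N$.

For live $p$, define
\[
F_p=\sum_{z\in\{0,1\}^2}\big(a(p)-1+z_1+z_2\big)\one_{T_{p,z}} .
\]
This takes values in $\{0,1,2,3\}$, and by the previous paragraph
\begin{equation}\label{eq:linesum}
\Lambda_iF_p=a(p)-1+W_{p,b_1(p,i)}+W_{p,b_2(p,i)} .
\end{equation}
For all other $p$, let $F_p(s)=a(p)$ if $\sum_ls_l=0$, and $F_p(s)=0$ otherwise. Then $\Lambda_iF_p\equiv a(p)$.

We check that $\sum_i\Lambda_iF_{y+e_i}\equiv3$ for every odd $y$. The nonzero values of $a$ on the neighbours of $y$ are $(3)$, $(2,1)$ or $(1,1,1)$. The first case is immediate. In the other cases, $y$ has $R\in\{2,3\}$ live neighbours. The bets $b_\gamma(y+e_i,i)$ are exactly the bets between two neighbours of $y$, and there are $R$ such bets. Each appears once for each of its players, and exactly one player wins it. Summing~\eqref{eq:linesum} therefore gives $(3-R)+R=3$. By~\eqref{eq:lift}, $a'$ is a ternary cover.

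Finally, for live $p$, the function $F_p$ takes the values $a(p)-1,\ a(p),\ a(p)+1$ on one, two and one of the sets $T_{p,z}$ respectively. So it takes a value in $\{1,2\}$ on exactly three of these sets, and~\eqref{eq:lift} gives the factor $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The indicator of $E_3$ is a ternary cover of length $3$, with $\theta_1+\theta_2=3$. Apply Lemmas~\ref{lem:bip} and~\ref{lem:bet} alternately, $r$ times each. By~\eqref{eq:thick}, we get a cover whose length is $3$ times a power of $2$ and whose thickness is at most $1+3(3/4)^r$. Choose $r$ so that $(1+3(3/4)^r)^\ell\le1+\varepsilon$.

The indicator of the point $00$ is a cover of length $2$ and thickness $1$. Multiplying these covers using Fact~\ref{fact:cover}(b), we obtain covers of length $3^\ell2^m$ and thickness at most $1+\varepsilon$ for all large $m$. Fact~\ref{fact:cover}(a) gives the first assertion.

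For the second, recall that $\log3$ is irrational. So for each $r\geq1$ there is a finite set $\mathcal L_r$ such that the points $\ell\log3$, $\ell\in\mathcal L_r$, leave no gap longer than $1/r$ in $\R/\Z$. Choose $M_r\ge r$ so large that the first assertion holds with $\varepsilon=1/r$ for all lengths $3^\ell2^m-1\ge M_r$ with $\ell\in\mathcal L_r$. Let $n_1<n_2<\cdots$ list these lengths, over all $r$. Then $\limsup n_{i+1}/n_i\le2^{1/r}$ for every $r$.

It remains to arrange that the error tends to $0$ along this list. Take the sets $\mathcal L_r$ and the numbers $M_r$ to be increasing. A listed length $n\ge M_r$ then also belongs to the list for some $r'\ge r$, so its error is at most $\log(1+1/r)$. The matching lower bound is~\eqref{eq:bound}.
\end{proof}

\section{Entropy of $k$-wise independent distributions where $k\ge\lfloor n/2\rfloor$}
\label{sec:main}

For functions $P,\varphi$ on a space $K=\F_2^\kappa$, we use the unnormalized notation
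\[
\widetilde\varphi(u)=\sum_{z\in K}\varphi(z)(-1)^{u\cdot z},\qquad
(P\star\varphi)(z)=\sum_{y\in K}P(y)\varphi(z+y).
\]
Thus $\widetilde{P\star\varphi}=\widetilde P\,\widetilde\varphi$, and $\widetilde{\one_V}\ge0$ for every subspace $V$. Our distributions are mixtures of cosets of a linear code.

\begin{fact}\label{fact:coset}
Let $M:K\to\Z_{\ge0}$ be positive on $K\setminus\{0\}$ and have sum $n$. Let $\nu$ be a probability distribution on $K$. Suppose that $\widetilde M(u)\le n-2d$ for every $u\ne0$ with $\widetilde\nu(u)\ne0$. Then there is a $(d-1)$-wise independent string of $n$ bits with support size $2^n|\supp\nu|/|K|$.
\end{fact}

\begin{proof}
Let $z_1,\ldots,z_n$ list each $z\in K$ exactly $M(z)$ times. These vectors span $K$, so
\begin{equation}\label{eq:coset}
f(x)=|K|\,\nu\Big(\sum_ix_iz_i\Big)=\sum_{u\in K}\widetilde\nu(u)\chi_{S_u}(x),\qquad S_u=\{i:u\cdot z_i=1\},
\end{equation}
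is a density with the stated support size. Also $|S_u|=(n-\widetilde M(u))/2$, which is at least $d$ whenever $u\ne0$ and $\widetilde\nu(u)\neq0$.
\end{proof}

The Solomon--Stiffler construction takes $\nu$ to be a point mass. It obtains $M$ from a constant function by subtracting the indicators of subspaces, one for each binary digit that has to be corrected in the length. All these subspaces contain $0$, so the constant may have to be of order $\log n$. This is the source of the loss $\log\log n$. If $M$ could take values in $2^{-j}\Z$, with $2^j\ge\log n$, then all the subspaces together would cost only $1$. The next two lemmas let us simulate such values by integers.

\begin{lemma}\label{lem:core}
For every $t\ge1$, there are a probability distribution $P$ on $\F_2^{6t(t+1)}$, supported on $0$ and the unit vectors, and a function $F:\F_2^{6t(t+1)}\to\Z$, such that at every point
\[
P\star F=0,\qquad F\equiv1\pmod{2^t},\qquad|F|\le2^{21t}.
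\]
\end{lemma}

\begin{proof}
Put $\sigma=6t$. Arrange the coordinates in \emph{levels} $0,1,\ldots,t$, each consisting of $\sigma$ coordinates numbered $1,\ldots,\sigma$. A coordinate in level $r$ has \emph{weight} $2^{-r}$. For a set $T$ of coordinates, let $\wt(T)$ be its total weight and let $T_r$ be its part in level $r$. Let $x^T=\prod_{i\in T}x_i$, where we regard the $x_i$ as the integers $0$ and $1$. Thus $\chi_i=1-2x_i$.

Let $P(e_i)=\wt(\{i\})/(2\sigma)$ and $P(0)=2^{-t-1}$. These numbers sum to $1$, and
\[
P\star\chi_S=\big(1-\wt(S)/\sigma\big)\chi_S .
\]
Call a function \emph{homogeneous of weight $\omega$} if it is a linear combination of characters $\chi_S$ with $\wt(S)=\omega$. It suffices to find an $F$ that is homogeneous of weight $\sigma$ and has the last two properties. We will correct $F$ one binary digit at a time.

\medskip\noindent\emph{A homogeneous substitute for a variable.}
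Let $i$ be in level $r$, and let $\alpha,\beta,\gamma$ be distinct coordinates in level $r+1$, which we call its \emph{helpers}. Define
\begin{align}
\psi_i&=\tfrac12\big(\chi_\alpha\chi_\beta+\chi_\alpha\chi_\gamma-\chi_\beta\chi_\gamma-\chi_i\big)\nonumber\\
&=x_i+2\big(x_\alpha x_\beta+x_\alpha x_\gamma-x_\beta x_\gamma-x_\alpha\big).\label{eq:psi}
\end{align}
The first expression shows that $\psi_i$ is homogeneous of weight $2^{-r}$ and that $|\psi_i|\le2$. The second shows that $\psi_i\equiv x_i\pmod 2$.

\medskip\noindent\emph{The monomials that will occur.}
For $0\le v\le t$, let $\mathcal T_v$ be the family of sets $T$ for which there are nonnegative integers $b_0,\ldots,b_t$ such that
\begin{enumerate}[(i)]
\item $\sum_rb_r\le2v$, and $b_r=0$ for $r>v$;
\item $|T_r|\le b_r$ for all $r$;
\item for $r\ge1$, the set $T_r$ lies among the first $b_r+3b_{r-1}+1$ coordinates of level $r$.
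\end{enumerate}
Then $\{\emptyset\}=\mathcal T_0\subseteq\mathcal T_1\subseteq\cdots\subseteq\mathcal T_t$. There are at most $\binom{3t+1}{t+1}\le2^{3t+1}$ choices of the $b_r$. Each choice confines $T$ to a set of at most $6t+\sum_{r=1}^t(b_r+3b_{r-1}+1)\le15t$ coordinates. Hence
\begin{equation}\label{eq:count}
|\mathcal T_t|\le2^{18t+1}.
\end{equation}

\medskip\noindent\emph{A homogeneous substitute for a monomial.}
Let $v<t$, and let $T\in\mathcal T_v$ with witnesses $b_r$. In each level $r$ with $1\le r\le v+1$, take the first $3|T_{r-1}|+1$ coordinates outside $T$. They exist, and they lie among the first $b_r+3b_{r-1}+1\le6v+1\le\sigma$ coordinates of that level. Use all but one of them as disjoint triples of helpers for the elements of $T_{r-1}$. Call the remaining one the \emph{spare} of level $r$.

The number $\sigma-\wt(T)$ is a multiple of $2^{-v}$ and lies between $0$ and $\sigma-|T_0|$. By its binary expansion, it is the weight of a set $S$ consisting of spares and of coordinates of level $0$ outside $T$. Put
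\[
g_T=\chi_S\prod_{i\in T}\psi_i .
\]
The factors depend on disjoint sets of coordinates, so $g_T$ is homogeneous of weight $\sigma$. It is integer-valued, and $|g_T|\le2^{|T|}\le4^v$.

Expand $g_T$ using~\eqref{eq:psi} and $\chi_S=\prod_{l\in S}(1-2x_l)$. We get $x^T$ plus a sum of terms $\pm2^ex^{T'}$ with $e\ge1$. In each such term, $T'\setminus T$ consists of at most $2e$ coordinates, each a helper or an element of $S$. They all lie in levels $0,\ldots,v+1$. So if $v+e\le t$, the numbers $b_r+|T'_r\setminus T_r|$ witness that $T'\in\mathcal T_{v+e}$.

\medskip\noindent\emph{The correction.}
For $0\le v\le t$, let $J_v$ be the additive group generated by all functions with values in $2^t\Z$, together with the functions $2^ex^T$ for $v\le e<t$ and $T\in\mathcal T_e$. For $v<t$ and $T\in\mathcal T_v$, the expansion above and the nesting of the families give
\begin{equation}\label{eq:step}
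2^v(g_T-x^T)\in J_{v+1},\qquad2^{v+1}x^T\in J_{v+1}.
\end{equation}
Start with $F_0=0$, so that $1-F_0\in J_0$. Suppose that $v<t$ and $1-F_v\in J_v$. By the second part of~\eqref{eq:step}, there is a subfamily $\mathcal S\subseteq\mathcal T_v$ with
\[
1-F_v-2^v\sum_{T\in\mathcal S}x^T\in J_{v+1}.
\]
Put $F_{v+1}=F_v+2^v\sum_{T\in\mathcal S}g_T$. By the first part of~\eqref{eq:step}, $1-F_{v+1}\in J_{v+1}$.

The function $F=F_t$ is homogeneous of weight $\sigma$, and $1-F\in J_t$ says that $F\equiv1\pmod{2^t}$. By~\eqref{eq:count}, $|F|\le2^{18t+1}\sum_{v<t}8^v\le2^{21t}$.
\end{proof}

\begin{lemma}\label{lem:round}
For every $j\ge2$, there are integers $h=O(j^2)$ and $\Delta=O(\log j)$, and a probability distribution $P$ on $\F_2^h$ with $\log|\supp P|=O(\log^2j)$, with the following property. For every $\mu\in2^{-j}\Z$, some function $M_\mu:\F_2^h\to\Z$ satisfies, at every point,
\[
P\star M_\mu=\mu,\qquad|M_\mu-\mu|\le\Delta .
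\]
\end{lemma}

\begin{proof}
We define the objects recursively for all $j\ge0$. For $j=0$, take $h=\Delta=0$ and $M_\mu=\mu$.

For $j\ge1$, let $t=\lceil j/22\rceil$, and let $P_1,F$ be given by Lemma~\ref{lem:core}. Let $P_2$, $\Delta'$ and $M'_{\mu'}$ be the objects already defined for $j-t$. Given $\mu=a/2^j$, let $a_0\in[0,2^t)$ be the residue of $a$ modulo $2^t$, and put
\[
\mu'(x_1)=\frac{a-a_0F(x_1)}{2^j}.
\]
The three properties of $F$ give
\[
P_1\star\mu'=\mu,\qquad\mu'(x_1)\in2^{-(j-t)}\Z,\qquad|\mu'(x_1)-\mu|\le2^{22t-j}\le2^{21}.
\]
Take $P=P_1\otimes P_2$ and $M_\mu(x_1,x_2)=M'_{\mu'(x_1)}(x_2)$. Averaging first over $P_2$ and then over $P_1$ shows that $P\star M_\mu=\mu$. We can take $\Delta=\Delta'+2^{21}$.

Since $j-t\le21j/22$, the recursion has $O(\log j)$ steps, and the values of $t$ that it uses sum to $j$. Each step adds $6t(t+1)$ to $h$, multiplies the support size by at most $6t(t+1)+1$, and adds $2^{21}$ to $\Delta$. The stated bounds follow.
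\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\rho$ is bounded, the uniform distribution works, so assume that $\rho$ is large. Put
\[
d=k+1,\qquad c=2d-n,\qquad N=2\lceil d/c\rceil ,
\]
so that $\rho\le N<\rho+2$. Apply Lemma~\ref{lem:round} with $j=\lceil\log\log N\rceil$, and put
\[
L=\Delta+h+4=O(j^2),\qquad g=\lfloor\log(N/L)\rfloor-h,\qquad N_1=\lceil N/2^h\rceil .
\]
As $N$ is large, we have $1\le g\le2^j$. Also $N_1\ge2^gL$.

\medskip\noindent\emph{Fractional multiplicities.}
Write
\[
2^jN_1=b\,2^g-\sum_{i\in I}2^i,\qquad b\in\Z,\quad I\subseteq\{0,\ldots,g-1\}.
\]
Then $b\ge2^jL$. For $i\in I$, choose a subspace $V_i\subseteq\F_2^g$ of dimension $i$, and define $\mu:\F_2^g\to2^{-j}\Z$ by
\[
\mu=2^{-j}\Big(b-\sum_{i\in I}\one_{V_i}\Big).
\]
This function has sum $N_1$, and $\mu\ge L-g/2^j\ge L-1$. Moreover $\widetilde\mu(u)\le0$ for $u\ne0$.

\medskip\noindent\emph{Rounding.}
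Let $K=\F_2^g\times\F_2^h$, and let $\nu$ be the distribution of $(0,y)$ where $y$ is drawn from $P$. Thus $\widetilde\nu(u,v)=\widetilde P(v)$. Call $(u,v)\in K$ \emph{relevant} if $(u,v)\ne0$ and $\widetilde P(v)\ne0$. Define
\[
M^{(0)}(z,x)=M_{\mu(z)}(x).
\]
This function is integer-valued and is at least $L-1-\Delta=h+3$.

The identity $P\star M_{\mu(z)}=\mu(z)$ shows that $\widetilde{M_{\mu(z)}}(0)=2^h\mu(z)$. It also shows that $\widetilde{M_{\mu(z)}}(v)=0$ whenever $v\ne0$ and $\widetilde P(v)\ne0$. So $M^{(0)}$ has sum $2^hN_1$. At a relevant $(u,v)$, its transform is $2^h\widetilde\mu(u)\le0$ if $v=0$, and is $0$ if $v\ne0$.

\medskip\noindent\emph{Adjusting the length.}
Write $2^hN_1-N=\sum_{i\in I'}2^i$ with $I'\subseteq\{0,\ldots,h-1\}$. Choose subspaces $U_i\subseteq K$ of dimension $i$, and put
\[
M^{(1)}=M^{(0)}-\sum_{i\in I'}\one_{U_i}-3\cdot\one_{\{0\}} .
\]
Then $M^{(1)}$ is nonnegative, is positive away from $0$, and has sum $N-3$. Its transform is at most $-3$ at every relevant point.

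Since $2d\le cN\le2d+2c$, we have $c(N-3)\le2d-c=n$. Hence
\[
M=c\,M^{(1)}+\big(n-c(N-3)\big)\one_{\{0\}}
\]
is nonnegative and has sum $n$. At every relevant point,
\[
\widetilde M\le-3c+n-c(N-3)=n-cN\le n-2d .
\]
By Fact~\ref{fact:coset}, there is a $k$-wise independent $X$ with $|\supp X|=2^n|\supp P|/|K|$. Finally, $|K|=2^{g+h}\ge N/(2L)\ge\rho/(2L)$, and so
\[
\log|\supp X|\le n-\log\rho+\log(2L)+\log|\supp P|=n-\log\rho+O(\log^2j).
\]
Since $\log j=O(\log\log\log\rho)$, this proves the first assertion. The second follows from it and~\eqref{eq:bound}.
\end{proof}

\emph{Remark:} For $k=\lfloor n/2\rfloor$, the distribution just constructed has the form~\eqref{eq:coset} with $|K|\le n$. For almost all $n$, every $\lfloor n/2\rfloor$-wise independent distribution of this form has $\log|\supp X|\ge n-\log n+\log\log\log n-O(1)$.

To see this, let $R=|\supp\nu|$. The differences of points of $\supp\nu$ span a subspace $W$ of dimension less than $R$, and $\widetilde\nu=\pm1$ on $W^\perp$. So the sets $S_u$ with $u\in W^\perp$ form a linear code of distance greater than $n/2$ and dimension greater than $\log|K|-R$. By Fact~\ref{fact:griesmer}, either $|K|\le n/\sqrt{\log n}$ or $R\ge\frac12\log\log n-O(1)$. In both cases, $2^nR/|K|=\Omega(2^n\log\log n/n)$.

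Thus, among constructions of this form, the error in our bound on $\log|\supp X|$ is optimal up to the exponent $2$. Obtaining support size $O(2^n/n)$ for all $n$ would require distributions with less translation symmetry.

\end{document}
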